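# A PAC-Bayesian Theorem for the Error Bars of Gaussian Process Classifiers

Claude

*Autonomous unpublished manuscript*

A Gaussian process (GP) classifier reports a predictive mean and an error bar. The PAC-Bayesian theorem, as applied to these methods by Seeger [1], bounds something else, namely the error of a function drawn at random from the posterior. Statements about the mean and the error bar then follow by Markov's inequality. This doubles the complexity term for the Bayes classifier. It multiplies the term by 44 if we ask how often an error bar of two standard deviations reaches the wrong side of the decision boundary.

We ask whether these factors are real. For general posteriors they are, even for a mixture of two GPs. For the GP posteriors used in approximate inference, we prove that they are not. The exact coefficient of the relative entropy is one, whatever the width of the error bar and however the covariance is learned. The reason is that, once a single posterior draw is known, the points with a doubtful error bar can be described at an arbitrarily small fraction of the cost of that draw. Our result settles the leading coefficient. Its remaining constant is far too large for numerical use, and we show that some exponential growth of this constant is unavoidable.

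Section 1 recalls the PAC-Bayesian theorem and poses the question. In Section 2 we state and prove the new theorem, and extend it to non-Gaussian posteriors and multiple classes. Section 3 applies it to the standard GP approximations and gives lower bounds. Earlier work is reviewed in Section 4, and Section 5 contains a discussion.

## 1 Error Bars and PAC-Bayesian Theorems

Here we fix notation, mostly that of [1], and explain why a learned covariance is an obstacle.

### 1.1 Gibbs Classifiers. The PAC-Bayesian Theorem

The sample $S$ consists of $n$ independent points from an arbitrary distribution on $\mathcal X\times\{-1,+1\}$. The prior $P$ is a zero-mean GP $u(\cdot)$ with kernel $K$, where $K(x,x)>0$. The kernel and a bias $b$ are fixed in advance. We consider posteriors $Q$ with $D[Q\|P]<\infty$, and define
$$e_{\rm Gibbs}(x,y)=Q\{y(u(x)+b)\le0\},\qquad \varepsilon=\frac1n\Big(D[Q\|P]+\log\frac{n+1}{\delta}\Big).$$
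Let $\mathrm{emp}(S,Q)$ and $\mathrm{gen}(Q)$ be the sample mean and the true mean of $e_{\rm Gibbs}$. As usual, events quantified over all $Q$ are assumed measurable.

The PAC-Bayesian theorem ([2], in the form of [1, Theorem 3.1]) states that with probability at least $1-\delta$,
$$\mathrm{gen}(Q)\le p_U(\mathrm{emp}(S,Q),\varepsilon)\quad\text{for all }Q. \tag{1}$$
Here $p_U(q,\varepsilon)$ is the largest $p$ with $D_{\rm Ber}[q\|p]\le\varepsilon$. The variational form of the Bernoulli relative entropy (see [3]) gives
$$p_U(q,\varepsilon)=\inf_{\lambda>0}f_\lambda(q,\varepsilon),\qquad f_\lambda(q,\varepsilon)=\frac{1-e^{-\lambda q-\varepsilon}}{1-e^{-\lambda}}. \tag{2}$$
We use (2) as the definition when $q>1$. It implies
$$1-e^{-\varepsilon}\le p_U(q,\varepsilon)\le2(q+\varepsilon). \tag{3}$$

### 1.2 The Need for a Bound on Normalised Margins

Let $Q$ be a GP with mean $\mu(x)$ and variance $\sigma^2(x)$. The *normalised margin* of a labelled point is
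$$r(x,y)=\frac{y(\mu(x)+b)}{\sigma(x)},$$
and $e_{\rm Gibbs}=\Phi(-r)$, where $\Phi$ is the standard normal distribution function. For $a\ge0$, put
$$\mathrm{gen}_a(Q)=\Pr\{r(x,y)\le a\},\qquad \mathrm{emp}_a(S,Q)=\frac1n\#\{i:r(x_i,y_i)\le a\}.$$
Thus $\mathrm{gen}_0$ is the error of the Bayes classifier $\operatorname{sgn}(\mu+b)$, with ties counted as errors. If the classifier abstains whenever an error bar of $a$ standard deviations touches the boundary, then $\mathrm{gen}_a$ is the probability that it abstains or errs.

Markov's inequality gives $\mathrm{gen}_a\le\mathrm{gen}/\Phi(-a)$. For $a=0,2,3$, the factor is about $2$, $44$ and $741$.

If $\sigma(\cdot)$ were known in advance, we could avoid this factor by applying (1) to the loss $\mathbf I\{y(u(x)+b)\le A\sigma(x)\}$, with $A$ somewhat larger than $a$. A learned $\sigma(\cdot)$ may not appear in the loss. It can be estimated from further posterior draws, but each draw is charged the covariance part of $D[Q\|P]$ again. This charge is what we have to avoid.

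## 2 The PAC-Bayesian Theorem for Normalised Margins

We first state the theorem for two classes. The proof consists of a geometric lemma and a PAC-Bayesian argument, which we present separately.

### 2.1 The Binary Classification Case

Call $Q$ *variance-reducing* if $K-K_Q$ is positive semidefinite, where $K_Q$ is the covariance function of $Q$.

**Theorem 1 (Normalised margins).** *For all $a\ge0$ and $\gamma\in(0,1)$ there is a finite $R=R(a,\gamma)$ with the following property. For any GP prior, bias, data distribution, $n$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$,*
$$\mathrm{gen}_a(Q)\le(1+\gamma)\,p_U\big(\mathrm{emp}_R(S,Q),\varepsilon\big)+\gamma\,\mathrm{emp}(S,Q)+\frac Rn \tag{4}$$
*for all variance-reducing GP posteriors $Q$. If $a=0$, the same holds for all GP posteriors.*

Here $\varepsilon$ is exactly the quantity in (1). The constant $R$ does not depend on the kernel, the dimension or the conditioning of the posterior covariance.

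We have $\mathrm{emp}_R\le\mathrm{emp}/\Phi(-R)$. Taking $\lambda$ large in (2) and adjusting $\gamma$, we therefore obtain the linear form
$$\mathrm{gen}_a(Q)\le(1+\gamma)\,\varepsilon+C(a,\gamma)\Big(\mathrm{emp}(S,Q)+\frac1n\Big). \tag{5}$$
Markov's inequality gives $(1+\gamma)\varepsilon/\Phi(-a)$ in place of the first term.

### 2.2 Describing the Predictive Variance

Fix $A\ge1$. Suppose that nonzero vectors $\phi_1,\dots,\phi_N\in\mathbb R^p$ and *heights* $h_1,\dots,h_N\ge0$ are known, while a covariance matrix $\Sigma$ is not. Later, the heights will be the margins of one posterior draw. Write
$$s_i^2=\phi_i^T\Sigma\phi_i,\qquad\tau_i=h_i/s_i,\qquad G=\sum_{i=1}^Ng(\tau_i),$$
where $g(0)=1$ and $g(\tau)=(1+\tau^{-1/2})e^{-A\tau^2}$ for $\tau>0$. Note that $g(\tau)\ge e^{-A\tau^2}$.

Given a threshold $R_0$, call an index *near* if $\tau_i\le A$ and *far* if $\tau_i>R_0$. A set $F$ *misplaces* the near indices outside $F$ and the far indices inside $F$. For a random set $F$, we write $D[F\|\Pi]$ for the relative entropy of its law.

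**Lemma 2.** *For all $A\ge1$ and $\eta\in(0,1)$ there is $R_0=R_0(A,\eta)$ such that the following holds. For any vectors and heights, there is a distribution $\Pi$ over subsets of $\{1,\dots,N\}$ with this property: whenever $0\prec\Sigma\preceq I$ and $D[N(0,\Sigma)\|N(0,I)]\le D$, some random subset $F$ satisfies*
$$D[F\|\Pi]\le\eta(D+G)+R_0,\qquad \mathbb E\,\#\{\text{indices misplaced by }F\}\le\eta G.$$

*Proof.* We construct a random message from which $F$ can be computed without knowing $\Sigma$. Alongside, we specify a reference distribution over messages which does not depend on $\Sigma$. The induced distribution over sets is $\Pi$. It then suffices to bound the relative entropy of the message.

*Constants.* Let $\chi$ be the root mean square of $M$ independent standard normal variables. By Gaussian concentration, $\Pr\{\chi>z\}\le e^{-Mz^2/8}$ for $z\ge2$. Together with the law of large numbers, this lets us fix $M$ such that
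$$\Pr\{\chi\le\tfrac12\}\le\tfrac\eta4e^{-A^3},\qquad\Pr\{12A\chi>z\}\le e^{-2Az^2}\quad(z\ge24A). \tag{6}$$
Put $J=\lceil8M/\eta\rceil$, and fix $B\ge2$ such that
$$\Pr\{12A\chi>(B-1)\tau\}\le\frac{\eta}{12J}\,g(\tau)\quad\text{for all }\tau>0. \tag{7}$$
This is possible because the right side exceeds one on some interval $(0,\tau_*]$. For $\tau>\tau_*$ and large $B$, the left side is at most $e^{-A(B-1)^2\tau_*^2}e^{-A\tau^2}$ by (6). Finally, set
$$t_1=\tfrac8\eta\big(\log4+MB^{2J}\big),\qquad R_1=2Ae^{t_1},\qquad\Lambda=\tfrac{16}\eta e^{AR_1^2},$$
$$t_0=\tfrac8\eta\log\Lambda,\qquad R_0=2Ae^{t_0}.$$
Then $t_0\ge t_1\ge1$, $R_0\ge\max\{24A,\log J+3\}$ and $e^{-AR_0^2}\le\eta/4$.

*Step 1: An active set.* We select indices one at a time. Let $H$ be the span of the vectors selected so far, and put
$$\hat s_i=\operatorname{dist}(\phi_i,H),\qquad F_1=\{i:h_i\le2A\hat s_i\}.$$
The set $F_1$ shrinks as $H$ grows. Selection has two phases.

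1. While more than half of the members of $F_1$ have $\tau_i>R_1$, select one of these uniformly at random.
2. Afterwards, while more than $\eta G/4$ members of $F_1$ are far, select one of these uniformly at random.

At the time of its selection, an index satisfies $s_i\le e^{-t_1}\hat s_i$. In the second phase it even satisfies $s_i\le e^{-t_0}\hat s_i$.

For any sequence which can arise, apply the chain rule for relative entropy to the variables $\langle v,\phi_i\rangle$ in order of selection. The conditional standard deviation is $\hat s_i$ under $v\sim N(0,I)$, and at most $s_i$ under $v\sim N(0,\Sigma)$. Each index therefore contributes at least $\log(\hat s_i/s_i)-1/2$. If $d$ indices are selected in all, and $d_0$ of them in the second phase, we obtain
$$d\le2D/t_1,\qquad d_0\le2D/t_0. \tag{8}$$

At each step, the reference distribution stops with probability $1/2$, and otherwise selects uniformly from the current $F_1$. It always stops if $F_1$ is empty. In the first phase, the likelihood ratio per selection is at most $4$. After that phase,
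$$|F_1|\le2\,\#\{i:\tau_i\le R_1\}\le2e^{AR_1^2}G,$$
so the ratio per selection in the second phase is at most $\Lambda$. The log likelihood ratio of the whole sequence is thus at most
$$d\log4+d_0\log\Lambda+\log2. \tag{9}$$

From now on we condition on this sequence. The set $F_1$ contains at most $\eta G/4$ far indices, but it may miss near ones. The next two steps recover those. They concern only indices $i\notin F_1$, for which $h_i>0$.

*Step 2: A short random matrix which detects the near indices.* Let $V\in\mathbb R^{p\times M}$ have independent columns with law $N(0,\Sigma)$. Obtain $\bar V$ by replacing each column with its conditional expectation given its projection onto $H$. The columns of $\bar V$ are Gaussian with a covariance $\bar\Sigma\preceq\Sigma\preceq I$ of rank at most $d$. In the Frobenius norm, therefore,
$$\mathbb E\|\bar V\|^2\le Md. \tag{10}$$

Put $\bar s_i^2=\phi_i^T\bar\Sigma\phi_i$. The difference $s_i^2-\bar s_i^2$ is the conditional variance of $\langle v,\phi_i\rangle$ given the projection of $v$ onto $H$. Only the component of $\phi_i$ orthogonal to $H$ contributes to it. As $\Sigma\preceq I$, we get
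$$s_i^2-\hat s_i^2\le\bar s_i^2\le s_i^2.$$
For a near index outside $F_1$ we have $\hat s_i<h_i/(2A)\le s_i/2$, and hence $\bar s_i\ge h_i/(2A)$.

Define seminorms on $\mathbb R^{p\times M}$ by
$$|X|_i=\frac{12A}{h_i\sqrt M}\,\|X^T\phi_i\|.$$
Then $|V|_i$ has the law of $12A\chi/\tau_i$, and $|\bar V|_i$ has the law of $12A\chi\bar s_i/h_i$. From (6),
$$\Pr\{|\bar V|_i\le3\}\le\tfrac\eta4g(\tau_i)\ \ (i\text{ near}),\qquad\Pr\{|\bar V|_i>1\}\le\tfrac\eta4g(\tau_i)\ \ (i\text{ far}). \tag{11}$$

*Step 3: Sending the matrix.* We send a multiple of $\bar V$, masked by noise which is small in most of these seminorms. Put $k_0=\eta G/(12J)$ and
$$k=\lfloor2k_0\rfloor+\#\{i:|\bar V|_i>B-1\}.$$
By (7), $\mathbb Ek\le3k_0=\eta G/(4J)$. Consider the increasing sequence of symmetric sets
$$\mathcal W_j=\big\{X:\ \#\{i:|X|_i>B^j\}\le jk\big\},\qquad j=1,\dots,J+1,$$
and let $\nu$ be the standard Gaussian measure on $\mathbb R^{p\times M}$.

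Fix $\bar V$, and with it $k$. By (7) and Markov's inequality, an independent copy of $V$ lies in $\mathcal W_1$ with probability at least $1/2$. The law of this copy has relative entropy at most $MD$ with respect to $\nu$. Data processing gives
$$\log\frac1{\nu(\mathcal W_1)}\le2(MD+\log2).$$
By telescoping, some $j\le J$ satisfies
$$\log\frac{\nu(\mathcal W_{j+1})}{\nu(\mathcal W_j)}\le\frac{2(MD+\log2)}J. \tag{12}$$
Take the smallest such $j$. Draw $W$ from $\nu$ conditioned on $\mathcal W_j$, and put
$$X=W+B^j\bar V.$$
For all but at most $jk+k$ indices, $|X|_i\le B^j+B^j(B-1)=B^{j+1}$. Hence $X\in\mathcal W_{j+1}$.

The remainder of the message is $(k,j,X)$. The reference distribution gives $k$ probability $2^{-k-1}$, draws $j$ uniformly from $\{1,\dots,J\}$, and draws $X$ from $\nu$ conditioned on $\mathcal W_{j+1}$. Since $\mathbb EW=0$ by symmetry, the relative entropy of $(k,j,X)$ for fixed $\bar V$ equals
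$$(k+1)\log2+\log J+\log\frac{\nu(\mathcal W_{j+1})}{\nu(\mathcal W_j)}+\frac12B^{2j}\|\bar V\|^2.$$
We average over $\bar V$, using convexity of the relative entropy, and add (9). By (8), (10) and (12), the whole message has relative entropy at most
$$\frac{2D}{t_1}\big(\log4+MB^{2J}\big)+\frac{2D}{t_0}\log\Lambda+\frac{2MD}J+\frac{\eta G}{4J}+\log J+3.$$
Each of the first three terms is at most $\eta D/4$. This proves the first claim.

*Step 4: The set.* Let
$$F=F_1\cup\{i\notin F_1:|X|_i>2B^j\}.$$
Suppose that $i\notin F_1$ and $|W|_i\le B^j$. Then $i\in F$ if $|\bar V|_i>3$, and $i\notin F$ if $|\bar V|_i\le1$. Every misplaced index is therefore of one of four kinds:

- a far member of $F_1$;
- one of at most $Jk$ indices with $|W|_i>B^j$;
- a near index with $|\bar V|_i\le3$;
- a far index with $|\bar V|_i>1$.

By Step 1, the bound on $\mathbb Ek$ and (11), each kind has expected count at most $\eta G/4$. ∎

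### 2.3 Proof of the Theorem

We begin with two preparations. The first is that for $\theta\in(0,1/2]$ there is $C_\theta$ such that
$$p_U\big(q+\zeta,(1+\theta)\varepsilon+\zeta\big)\le(1+\theta)^2p_U(q,\varepsilon)+C_\theta\zeta\qquad(\zeta\ge0). \tag{13}$$
To see this, restrict the infimum in (2) to $\lambda\in[\theta,\log(1+1/\theta)]$. The restriction costs a factor of at most $1+\theta$. For larger $\lambda$, this is because the denominator at the right endpoint is $1/(1+\theta)$. For $\lambda<\theta$, it follows from $1-e^{-\theta q-\varepsilon}\le\theta f_\lambda(q,\varepsilon)$ and $\theta/(1-e^{-\theta})\le1+\theta$. On the restricted range, (13) follows from the concavity and subadditivity of $z\mapsto1-e^{-z}$.

The second is a version of (1) for a finite array with $n$ rows, $L$ columns and $N=nL$ cells. Let $S$ contain one cell from each row, chosen uniformly and independently. Let $\Pi$ be a fixed distribution over sets of cells. Then with probability at least $1-\delta/4$ over $S$, every law of a random set $F$ satisfies
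$$\frac{\mathbb E|F|}N\le p_U\Big(\frac{\mathbb E|F\cap S|}n,\ \frac{D[F\|\Pi]+\log(4(n+1)/\delta)}n\Big). \tag{14}$$
Indeed, for a fixed set $F$, the count $|F\cap S|$ is a sum of $n$ independent Bernoulli variables with average mean $|F|/N$. By Hoeffding's inequality [4, Theorem 1], it equals $nq$ with probability at most $\exp(-nD_{\rm Ber}[q\,\|\,|F|/N])$. The corresponding exponential moment is thus at most $n+1$. Markov's inequality, convex duality and Jensen's inequality now give (14), exactly as in [1, Section 3.2.2].

*Parameters.* Choose $\theta\le1/2$ with $(1+\theta)^2/(1-\theta)^2\le1+\gamma/2$. Put $L=\lceil1/\theta\rceil$ and $\rho=1/(1+\theta)$. Choose $A\ge1$ such that
$$\Phi(a-A/2)\le\theta,\qquad\rho+1/A<1.$$
The parameter $\eta$ is fixed at the end, and $R_0=R_0(A,\eta)$.

*Reduction to an array.* Fill the cells with independent labelled points $(x_i,y_i)$ from the data distribution. The selected cells form an i.i.d. sample $S$, and the other $N-n$ points are i.i.d. and independent of it.

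Condition on the array. Choose vectors $\phi_i$ spanning some $\mathbb R^p$ with $\langle\phi_i,\phi_l\rangle=y_iy_lK(x_i,x_l)$, and write $y_iu(x_i)=\langle w,\phi_i\rangle$. Under $P$, we have $w\sim N(0,I)$. Under a variance-reducing GP posterior, $w\sim N(m,\Sigma)$ with $0\prec\Sigma\preceq I$ and
$$D[N(m,\Sigma)\|N(0,I)]\le D:=D[Q\|P].$$
Until (19), we use only these properties of $(m,\Sigma,D)$. The normalised margins are $r_i=(\langle m,\phi_i\rangle+y_ib)/s_i$.

Apply (14) to the set of cells misclassified by $w$, with $\Pi$ its law under the prior. Together with (3), this gives
$$\frac1N\sum_{i=1}^N\Phi(-r_i)\le2\big(\mathrm{emp}+\varepsilon+2/n\big) \tag{15}$$
for all $(m,\Sigma,D)$, with probability at least $1-\delta/4$.

*One draw and its heights.* Draw $w\sim N(m,\rho\Sigma)$, with reference law $N(0,\rho I)$. The relative entropy is at most $D/\rho=(1+\theta)D$. Put $u_i=\langle w,\phi_i\rangle+y_ib$. Let $h_i=0$ if $u_i\le0$, and otherwise let $h_i$ be the smallest integer power of two which is at least $u_i$. The rounding leaves only countably many height vectors.

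Given the heights, draw $F$ as in Lemma 2. Let $\Pi$ be the distribution of the lemma, averaged over $w\sim N(0,\rho I)$. It depends on the array only. By the chain rule,
$$D[F\|\Pi]\le(1+\theta)D+\eta(D+\mathbb EG)+R_0. \tag{16}$$

The variable $z_i=u_i/s_i$ has law $N(r_i,\rho)$, and $(z_i)_+\le\tau_i\le2(z_i)_+$. This has three consequences.

(a) If $r_i\le a$, then $i$ is near with probability at least $1-\theta$.

(b) We have $\Pr\{\tau_i\le R_0\}\le\Phi((R_0-r_i)/\sqrt\rho)$. Since $\rho<1$, this is at most $\mathbf I\{r_i\le R\}+\eta\Phi(-r_i)$ once $R$ is large enough in terms of $R_0,\rho,\eta$.

(c) We have $\mathbb Eg(\tau_i)\le C_1\Phi(-r_i)$, where $C_1$ depends only on $A$ and $\rho$. To check this, note that $g$ decreases on $(0,\infty)$, and that $(z-r)^2/\rho+Az^2\ge r^2/(\rho+1/A)$. Hence
$$\mathbb Eg(\tau_i)\le\Phi\Big(\frac{-r_i}{\sqrt\rho}\Big)+\frac{e^{-r_i^2/(2(\rho+1/A))}}{\sqrt{2\pi\rho}}\int_0^\infty(1+z^{-1/2})e^{-Az^2/2}\,dz.$$
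As $\rho+1/A<1$, both terms are bounded by a constant multiple of $\Phi(-r_i)$.

Let $\overline{\mathrm{gen}}_a$ be the fraction of cells with $r_i\le a$. From (a), (b) and Lemma 2,
$$\frac{\mathbb E|F|}N\ge(1-\theta)\,\overline{\mathrm{gen}}_a-\frac{\eta\,\mathbb EG}N, \tag{17}$$
$$\frac{\mathbb E|F\cap S|}n\le\mathrm{emp}_R+\eta\,\mathrm{emp}+\frac{\eta\,\mathbb EG}n. \tag{18}$$
Insert (16)–(18) into (14), and apply (13) with
$$\zeta=\eta\Big(\mathrm{emp}+\varepsilon+\frac{\mathbb EG}n\Big)+\frac{R_0+2}n.$$
By (c) and (15), $\mathbb EG/n\le2C_1L(\mathrm{emp}+\varepsilon+2/n)$. With probability at least $1-\delta/2$, we therefore have for all $(m,\Sigma,D)$
$$(1-\theta)\,\overline{\mathrm{gen}}_a\le(1+\theta)^2p_U(\mathrm{emp}_R,\varepsilon)+\eta C_2(\mathrm{emp}+\varepsilon)+\frac{C_3}n. \tag{19}$$
Here $C_2\ge1$ depends only on $a$ and $\theta$, while $C_3$ also depends on $\eta$.

Suppose now that $a=0$ and that $\Sigma$ has eigenvalues above one. Replace them by one. This does not increase the relative entropy, preserves the sign of each $r_i$, and does not decrease $|r_i|$. Consequently $\overline{\mathrm{gen}}_0$ is unchanged, $\mathrm{emp}_R$ does not increase, and $\mathrm{emp}$ at most doubles. After doubling $C_2$, inequality (19) covers this case too.

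*Return to the data distribution.* Fix $\eta=\gamma^2/(16C_2)$. Take $R$ large enough for (b), and at least $4(C_3+1)$.

Suppose that for a given $S$, some $Q$ violates (4). By (3), this forces $\varepsilon<\log(1+1/\gamma)$. It follows that
$$\varepsilon\le(1+\varepsilon)(1-e^{-\varepsilon})\le\frac2\gamma\,p_U(\mathrm{emp}_R,\varepsilon). \tag{20}$$
Given $S$, the number of unselected points with $r\le a$ is binomial. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [5]. With at least this conditional probability,
$$\overline{\mathrm{gen}}_a\ge(1-\theta)\,\mathrm{gen}_a(Q)-1/n.$$
Combined with (19) and (20), this inequality would imply (4), because $(1-\theta)^{-2}\le4$. So (19) fails with conditional probability at least $1/2$. Since (19) fails with probability at most $\delta/2$ overall, the violating samples have probability at most $\delta$. ∎

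### 2.4 Comments

The covariance is paid for in full only once, in the draw $w$. All further information about it is cheap, for two reasons. First, by (8), the posterior can be much narrower than the prior in only a few independent directions. This is the log-determinant in $D[Q\|P]$ at work. Second, the noise $W$ is conditioned on a set of small Gaussian measure, but that set is computed from the heights and the earlier parts of the message. The reference distribution can be conditioned in nearly the same way, so that we pay only the ratio (12).

None of these objects has to be computed in order to evaluate (4).

### 2.5 Extensions to Other Posteriors and Multiple Classes

*Non-Gaussian posteriors.* For any $Q$ with finite relative entropy, define $r$ through its mean and variance. On the array, replacing $Q$ by the Gaussian with the same first two moments does not increase the relative entropy to $P$. Hence Theorem 1 holds without Gaussianity, provided that $\mathrm{emp}(S,Q)$ is read as $n^{-1}\sum_i\Phi(-r(x_i,y_i))$. For $a=0$, this covers the sign of the mean of every posterior. For all $a$, it covers the exact Bayesian posterior under logit or probit noise. That posterior has a log-concave density with respect to $P$, and is therefore variance-reducing by the Brascamp–Lieb inequality [6].

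*Multiple classes.* Suppose there are $\ell$ jointly Gaussian latent functions whose pairwise differences have positive prior variance. Let $r(x,y)$ be the smallest normalised margin among the differences $u_y(x)-u_c(x)$, $c\ne y$. The classifier which picks the largest mean can err only if $r\le0$. The Gibbs classifier errs with probability at least $\Phi(-r)$, so (15) remains true.

Each cell now contributes $\ell-1$ indices to Lemma 2, and we put a cell into $F$ if any of its indices is included. Property (a) holds for the index attaining the minimum. In (b) and (c), the terms $\Phi(-r)$ acquire a factor $\ell-1$, which is absorbed into $C_2$ and $C_3$. Thus (4) holds for variance-reducing GP posteriors, with $R=R(a,\gamma,\ell)$.

## 3 Application to Gaussian Process Classification

We now check that the theorem covers the methods analysed in [1], and show which of its features cannot be improved.

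### 3.1 Laplace, Sparse Greedy and Minimum Relative Entropy Classifiers

For the Laplace approximation and the informative vector machine (IVM), the posterior covariance has the form
$$K_Q(x,x')=K(x,x')-\mathbf k(x)^T\mathbf D^{1/2}\mathbf B^{-1}\mathbf D^{1/2}\mathbf k(x'),\qquad\mathbf B=\mathbf I+\mathbf D^{1/2}\mathbf K_I\mathbf D^{1/2}.$$
Here $\mathbf K_I$ and $\mathbf k(x)$ collect kernel values on the active set, and $\mathbf D$ is diagonal and nonnegative. These posteriors are variance-reducing. So is the posterior of minimum relative entropy discrimination (MRED), for which $K_Q=K$. In all three cases, Theorem 1 applies with the relative entropy computed in [1, Section 3.3].

### 3.2 The Exact Coefficient of the Relative Entropy

Put $\kappa=\Phi(-a)$. For a GP posterior, the event $r\le a$ is the event $e_{\rm Gibbs}\ge\kappa$, and the latter makes sense for every posterior. Define the *coefficient* of a class of posteriors as the infimum of those $c$ for which, with some finite $C$,
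$$\Pr\{e_{\rm Gibbs}(x,y)\ge\kappa\}\le c\,\varepsilon+C\Big(\mathrm{emp}(S,Q)+\frac1n\Big)$$
is a valid PAC bound over the class, for all GP priors, biases and data distributions.

**Theorem 3 (Sharpness).** *Let $a\ge0$.*

1. *The coefficient of the variance-reducing GP posteriors is exactly $1$.*
2. *The coefficient of all posteriors is exactly $1/\Phi(-a)$. The same is true for mixtures of two variance-reducing GPs.*
3. *The coefficient of all GP posteriors is at least $1+a^2$, with equality for $a=0$.*
4. *If $a\ge4$ and $\gamma\in(0,1)$, every $R$ for which Theorem 1 holds satisfies $R\ge e^{a^2/24}$.*

*Proof.* The upper bounds in parts 1 and 3 are (5). The one in part 2 follows from (1), (2) and Markov's inequality.

For the lower bounds, let $x$ be uniform on $T$ points, let $y=+1$, and take $n=\lceil Tt^2/2\rceil$ and $\delta=1/2$. Let $U$ be the set of inputs which do not occur in $S$. As $T\to\infty$ for fixed $t$, the fraction $|U|/T$ tends to $p_t=e^{-t^2/2}$ in probability. Note that $\Phi(-t)\le p_t/(2t)$. Each posterior below has $\mathrm{emp}\le\Phi(-t)$ and satisfies $e_{\rm Gibbs}\ge\kappa$ on $U$. In parts 1–3, we first let $T\to\infty$, then divide by $p_t$ and let $t\to\infty$.

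*Part 1.* Take the kernel matrix $\mathbf I-\mathbf 1\mathbf 1^T/T$ and $b=t$. Let $Q$ have the prior covariance and the mean
$$\mu=\frac{(t+\sqrt t)\,T}{T-|U|}\sum_{x'\notin U}K(\cdot,x').$$
Then $r\ge t$ on the sample and $r\le-\sqrt t$ on $U$. Moreover,
$$D[Q\|P]=\frac{(t+\sqrt t)^2\,|U|\,T}{2(T-|U|)},\qquad\varepsilon\to p_t\,\frac{(1+t^{-1/2})^2}{1-p_t}.$$
Hence $c\ge1$.

*Part 2.* With the same $Q$ and any $\kappa'\in(\kappa,1)$, consider $\kappa'Q+(1-\kappa')P$. On $U$, its Gibbs error is at least $\kappa'\Phi(\sqrt t)$, which exceeds $\kappa$ for large $t$. By convexity, its relative entropy is at most $\kappa'D[Q\|P]$. Hence $c\ge1/\kappa'$, and we let $\kappa'\downarrow\kappa$.

*Part 3.* For $a=0$, use part 1. For $a>0$, take the identity kernel and $b=t$. Leave the prior unchanged outside $U$. On $U$, let the values $u(x)+b$ be independent with law $N(as,s^2)$, where $s=at/(1+a^2)$. Then $r=a$ on $U$. Once $s\ge1$,
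$$D[Q\|P]\le\frac{|U|}2\big((t-as)^2+s^2\big)=\frac{|U|\,t^2}{2(1+a^2)}.$$
Hence $c\ge1+a^2$.

*Part 4.* Take any $t>\max\{R,a\}$, and put $\beta=a^2/(3t^2)$ and $b=a$. Let the kernel be the Gram matrix of $T$ independent uniform unit vectors $\phi_x$ in dimension $d=\lceil p_tT/\beta\rceil$. Let $\mathbf E$ be the orthogonal projection onto the span of $\{\phi_x:x\in U\}$. In weight space, take
$$Q=N\big(0,\ \mathbf E+\beta(\mathbf I-\mathbf E)\big).$$
This posterior is variance-reducing, and $r=a$ on $U$.

For $x\notin U$, the variable $\|\mathbf E\phi_x\|^2$ has, given $U$, a beta distribution with mean $|U|/d\to\beta$. It exceeds $2\beta$ with probability exponentially small in $T$. Thus, with probability tending to one, $\sigma^2(x)\le3\beta$ and $r\ge t$ on the whole sample. By Fubini's theorem, the same holds for a deterministic choice of the vectors. Then $\mathrm{emp}_R=0$, and $D[Q\|P]\le(d/2)\log(1/\beta)$ gives
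$$\limsup_{T\to\infty}\varepsilon\le\frac{3p_t}{a^2}\log\frac{3t^2}{a^2}.$$
As $p_U(0,\varepsilon)\le\varepsilon$, inequality (4) implies
$$1\le\frac6{a^2}\log\frac{3t^2}{a^2}+\frac12,\qquad\text{that is,}\qquad t\ge\frac a{\sqrt3}\,e^{a^2/24}.$$
For $a\ge4$, the right side exceeds both $a$ and $e^{a^2/24}$. Letting $t\downarrow\max\{R,a\}$ completes the proof. ∎

For $a=0$, part 2 shows that the factor two is needed for the Bayes voting classifier of a mixture. Part 3 shows that variance reduction cannot be dropped when $a>0$.

## 4 Related Work

The factor two between the Bayes and Gibbs errors appears in Herbrich [7]. Seeger [1, Section 3.2.5] regards it as pessimistic, and asks for a theorem for Bayes-type classifiers which is as tight in practice as the Gibbs theorem. For GP posteriors, Theorem 1 achieves this in the leading coefficient. It does not achieve it numerically.

The closest earlier results are the margin bounds of Langford and Shawe-Taylor [8] and McAllester [9], and the generalisation by Biggs and Guedj [10]. They compare a predictor with a perturbation whose scale is controlled in advance, and the shifted threshold mentioned in Section 1.2 comes from this line of work. Larsen and Schalburg [11] give bounds for large-margin halfspaces which are tight up to constant factors. In these results the margin is not measured against a learned $\sigma(x)$. The difference is substantial. With the prior covariance, shifting the threshold needs only a margin $R$ linear in $a$, whereas by Theorem 3 a learned covariance forces $R$ to be exponential in $a^2$.

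For general posteriors, Meir and Zhang [12] prove a margin bound by Rademacher averages. The second-order bounds in [13, 14] use two posterior draws and double the relative entropy. Part 2 of Theorem 3 shows that no argument valid for all posteriors can give (5). Bernstein et al. [15] bound the error of the mean of a log-concave posterior by $e$ times the Gibbs error. Recent derandomisation results use smoothness and isotropic perturbations [16], or concern a randomly drawn majority vote [17]. We know of no earlier bound with leading coefficient one for a learned covariance, even for $a=0$.

Several of our tools are borrowed. Priors which depend on an enlarged sample are developed by Catoni [3]. The active set in Lemma 2 is a randomised incomplete Cholesky selection, in the spirit of [18] and of the IVM [19]. The cost of shifting a symmetric Gaussian set is computed as in the proof of the dual Sudakov inequality [20]. Lower bounds built on unseen points are standard, and are used for margin classifiers in [21].

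## 5 Discussion

We have determined the coefficient of the relative entropy in a distribution-free bound on the probability that a GP classifier abstains or errs. For variance-reducing posteriors it equals one, for every width of the error bar. In particular, the complexity term for the Bayes classifier need not be doubled. A mixture of just two GPs already incurs the full Markov factor.

Two questions remain open. First, our $R$ involves three iterated exponentials, while the lower bound involves one, and we have no comparable obstruction for $a=0$. A moderate value of $R(0,\gamma)$ would turn Theorem 1 into a practical certificate for the Bayes classifier. Second, we do not know whether $1+a^2$ is the exact coefficient for GP posteriors which may increase the prior variance.
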